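\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[]{On nonlinear Kantorovich problems with nonconvex translation invariant cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the nonlinear Kantorovich problem with the cost function $\Psi(g(p)-f(x))$, where
$g(p)=\int F\,dp\in\mathbb R^d$, and the equivalent Monge problem with convex dominance.
We prove that the convexity of $\Psi$ is not needed for the existence of a solution: the minimum is attained
for every nonnegative lower semicontinuous $\Psi$, provided that the distribution of $f$ gives little mass to
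thin tubes around short arcs of bounded total curvature. For $d=1$ it suffices that the first marginal have no atoms.
For $d>1$ the condition holds for all absolutely continuous measures and for some singular measures of dimension
less than~$d$, whereas vanishing on all sets of dimension less than $d$ is not enough.
The same condition implies that the classical Monge problem is solvable for all convex cost functions.

Keywords: nonlinear Kantorovich problem, Monge problem, convex dominance, nonconvex cost function,
singular measure, conditional measure.

\vskip .2in

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on completely regular Souslin spaces $X$ and $Y$, and let
$\Pi(\mu,\nu)$ be the set of transport plans between them. Every plan can be written as
$\sigma(dx\,dy)=\sigma^x(dy)\,\mu(dx)$. The nonlinear, or weak, Kantorovich problem
$$
\int_X h(x,\sigma^x)\,\mu(dx)\to\inf,\quad \sigma\in\Pi(\mu,\nu),
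$$
goes back to \cite{GRST} and \cite{ABC}. On Polish spaces it has a solution if $h\ge0$ is lower semicontinuous
and convex in the second argument \cite{BBP}. Without convexity a minimum exists in a larger class of
objects \cite{AcBP}, but the original problem may be unsolvable \cite{BPR}, \cite{Pop}.

Popova \cite{Pop} studied cost functions of the form
$$
h(x,p)=\Psi(g(p)-f(x)),
$$
where $f$ and $g$ take values in $\mathbb R^d$. Her existence theorem \cite[Theorem~3.1]{Pop} admits nonlinear
mappings $g$ with convex level sets. It requires $\Psi$ to be strictly convex and of class $C^{1,1}_{loc}$.
It also requires that $\mu$ have no atoms if $d=1$, and that $\mu\circ f^{-1}$ vanish on sets of Hausdorff
dimension at most $d-1$ if $d>1$. For linear mappings $g(p)=\int F\,dp$ she showed \cite[Theorem~4.1]{Pop}
that the problem is equivalent to a Monge problem with convex dominance, in which the image of $\mu$ is only
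required to be dominated by $\nu\circ F^{-1}$ in the convex order. For convex $\Psi$ such problems are well
understood, see \cite{GJ} and \cite{BPRS}.

We ask whether, for linear $g$, anything at all has to be assumed about the shape of~$\Psi$.
The classical Monge problem suggests that it has. Let $\Psi(v)=(v^2-1)^2$, and let $\mu$ and $\nu$ be uniform on
$[0,1]$ and on $[-1,0]\cup[1,2]$. The infimum of $\int\Psi(Tx-x)\,d\mu$ over the mappings taking $\mu$ to $\nu$
is zero and is not attained. However, the mapping equal to $x+1$ on $[0,1/2]$ and to $x-1$ on $(1/2,1]$ has zero
cost, and it takes $\mu$ to a measure dominated by~$\nu$. We show that this is a general phenomenon.

The proof starts by exchanging the roles of the cost function and the constraint. We regard $u=g(\sigma^x)$ as
the displacement in a transportation from $-f(x)$ to $u-f(x)$. Then $\Psi$ sees only the second marginal of this
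transportation, and convex dominance bounds all its convex costs. Thus one has to replace a plan by a mapping
with the same marginals without increasing any convex cost. On the line the monotone rearrangement does this
\cite{Tchen}. In $\mathbb R^d$ the rectified flow of Liu, Gong and Liu \cite{LGL} does it when a certain
differential equation is uniquely solvable, which is not always the case \cite{HCD}.

Even for one fixed convex cost this is a delicate matter. For strictly convex costs optimal mappings exist when
the first marginal vanishes on rectifiable hypersurfaces \cite{GM}. For arbitrary norms their existence was
proved by Champion and De Pascale \cite{CDP}, and for general convex costs by Bianchini and Bardelloni~\cite{BB},
in both cases for an absolutely continuous first marginal. Ambrosio and Pratelli \cite{AP} showed that already for
the Euclidean distance absolute continuity cannot be replaced by a lower bound on the dimension. We do not know
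of any earlier singular measure on $\mathbb R^d$, $d>1$, for which the Monge problem with the Euclidean distance
has been shown to be solvable for all second marginals. The condition introduced below admits singular measures,
and it works for all convex costs at once.

Let us fix notation. We write $\mathcal P(X)$ for the set of Borel probability measures on $X$ with the weak
topology, and $B(x,\delta)$ for an open ball. For $\zeta,\beta\in\mathcal P(\mathbb R^d)$ with finite first moments,
$\zeta\preceq_c\beta$ means that $\int\varphi\,d\zeta\le\int\varphi\,d\beta$ for all convex functions~$\varphi$.
By monotone convergence it is enough to test Lipschitz convex functions, and the inequality then extends to lower
semicontinuous convex functions with values in $[0,+\infty]$. By Strassen's theorem \cite{Str}, if
$\zeta\preceq_c\beta$, then $\beta=\int k^u\,\zeta(du)$ for a Borel family of probability measures $k^u$ such that
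$k^u$ has barycenter $u$ for $\zeta$-a.e.~$u$. Together with Jensen's inequality this gives:
\begin{equation}\label{strict}
\zeta\preceq_c\beta\ \hbox{ and }\ \int\sqrt{1+|v|^2}\,d\zeta=\int\sqrt{1+|v|^2}\,d\beta
\quad\Longrightarrow\quad \zeta=\beta .
\end{equation}

By an {\it arc} we always mean a compact regular $C^2$ curve $\gamma$ in $\mathbb R^d$ of total curvature at
most~$1$, that is, its unit tangent vector travels a distance at most~$1$. The derivative of $\gamma$ with respect
to arc length has a component at least $\cos 1>1/2$ along the initial tangent. Hence
\begin{equation}\label{ball}
{\rm length}\,(\gamma\cap B(y,\delta))\le 4\delta\quad\hbox{for all } y,\ \delta .
\end{equation}
Let $\gamma^\delta$ be the open $\delta$-neighborhood of~$\gamma$. For a finite Borel measure $m$ on $\mathbb R^d$
and $l\in(0,1]$ put
$$
\omega_m(l)=\sup\Bigl\{\frac{m(\gamma^\delta)}{\delta^{d-1}}\colon\ 0<\delta\le l,\
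\gamma \hbox{ is an arc of length at most } l\Bigr\}.
$$
We say that $m$ satisfies the {\it tube condition} if $m$ is absolutely continuous with respect to a finite Borel
measure $m_0$ such that $\omega_{m_0}(l)\to0$ as $l\to0$. On the line this just means that $m$ has no atoms.
Every absolutely continuous measure satisfies the tube condition, since $\omega_{m_0}(l)=O(l)$ for the standard
Gaussian measure~$m_0$.

The existence theorem is stated in Section~2, where it is reduced to the assertion that plans minimal in the
convex order are generated by mappings. Section~3 proves this assertion by means of an estimate that is uniform
over all convex costs. In Section~4 we construct measures with the tube condition on sets of any dimension greater
than $d-1/2$. Section~5 shows that existence fails if the bound on tubes is weakened by an arbitrarily slowly
growing factor, if $g$ merely has convex level sets, or if $\mathbb R^d$ is replaced by an infinite-dimensional
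space. We do not claim that the tube condition is necessary for an individual measure.

\section{An existence result for the cost function $\Psi(g(\sigma^x)-f(x))$}

Let $f\colon X\to\mathbb R^d$ and $F\colon Y\to\mathbb R^d$ be Borel mappings, let $F$ be $\nu$-integrable, and put
$g(p)=\int_Y F\,dp$. We deal with the problem
\begin{equation}\label{K}
\int_X \Psi(g(\sigma^x)-f(x))\,\mu(dx)\to\inf,\quad \sigma\in\Pi(\mu,\nu),
\end{equation}
and with the Monge problem with convex dominance
\begin{equation}\label{M}
\int_X \Psi(Tx-f(x))\,\mu(dx)\to\inf,\quad T\colon X\to\mathbb R^d,\ \ \mu\circ T^{-1}\preceq_c\nu\circ F^{-1}.
\end{equation}

\begin{theorem}\label{th_main}
Let $\mu$ have no atoms. If $d>1$, suppose also that the atomless part of $\mu\circ f^{-1}$ satisfies the tube
condition. Then the set $\mathcal E$ of distributions of the mappings
$$
x\mapsto g(\sigma^x)-f(x),\quad \sigma\in\Pi(\mu,\nu),
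$$
under $\mu$ is convex and weakly compact. For every lower semicontinuous function
$\Psi\colon\mathbb R^d\to[0,+\infty]$ the problems {\rm(\ref{K})} and {\rm(\ref{M})} have solutions, and their
minima are equal.
\end{theorem}

For $\pi\in\mathcal P(\mathbb R^d\times\mathbb R^d)$ denote by $V(\pi)$ the image of $\pi$ under the mapping
$(x,z)\mapsto z-x$. We call $\pi$ {\it minimal} if $V(\pi)$ has a finite first moment and every plan $\pi'$ with the
same marginals and $V(\pi')\preceq_c V(\pi)$ satisfies $V(\pi')=V(\pi)$.
Theorem~\ref{th_main} rests on the following result, which is proved in Section~3.

\begin{theorem}\label{th_min}
If the first marginal of a minimal plan satisfies the tube condition, then the plan is concentrated on the graph
of a Borel mapping.
\end{theorem}

We also need some elementary properties of minimal plans.

\begin{proposition}\label{prop_comp}
{\rm(i)} Let $m,\beta\in\mathcal P(\mathbb R^d)$, where $\beta$ has a finite first moment. The set
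$\mathcal K(m,\beta)$ of plans $\pi$ with first marginal $m$ and $V(\pi)\preceq_c\beta$ is convex and weakly compact.

{\rm(ii)} If $V(\pi)$ has a finite first moment, then there is a minimal plan $\pi'$ with the same marginals such
that $V(\pi')\preceq_c V(\pi)$.

{\rm(iii)} The normalized restriction of a minimal plan to a Borel set of positive measure is minimal.
\end{proposition}

\begin{proof}
(i) Convexity is clear. For $\pi\in\mathcal K(m,\beta)$ we have
$$
\int(|v|-R)^+\,dV(\pi)\le\int(|v|-R)^+\,d\beta\to0\quad\hbox{as } R\to\infty .
$$
Thus $\mathcal K(m,\beta)$ is uniformly tight and $|z-x|$ is uniformly integrable with respect to its elements.
Consequently, for every Lipschitz function $\varphi$ the integrals $\int\varphi\,dV(\pi)$ converge along weakly
convergent sequences from $\mathcal K(m,\beta)$. Hence this set is closed.

(ii) Let $\pi\in\Pi(m,\eta)$. By the proof of (i), the integral of $\sqrt{1+|v|^2}$ against $V(\pi')$ attains its
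minimum on the compact set $\mathcal K(m,V(\pi))\cap\Pi(m,\eta)$. Every point of minimum is a minimal plan
by~(\ref{strict}).

(iii) Let $\pi=t\pi_1+(1-t)\pi_2$ be minimal, $t>0$. Suppose that $\pi_1'$ has the same marginals as $\pi_1$ and
$V(\pi_1')\preceq_c V(\pi_1)$. Comparing $\pi$ with $t\pi_1'+(1-t)\pi_2$, we obtain $V(\pi_1')=V(\pi_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Put $m=\mu\circ(-f)^{-1}$ and $\beta=\nu\circ F^{-1}$. The atomless part of $m$ satisfies the tube condition; for
$d=1$ this is automatic.

The mappings $x\mapsto g(\sigma^x)$ are, up to null sets, exactly the mappings admissible in~(\ref{M}). This is the
content of \cite[Theorem~4.1]{Pop}, and we include a short proof. In one direction it is Jensen's inequality.
Conversely, let $\zeta=\mu\circ T^{-1}\preceq_c\beta$. Take the measures $k^u$ from Strassen's theorem and the
conditional measures $\nu^v$ of $\nu$ on the sets $F^{-1}(v)$. Then
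$$
\sigma^x=\int_{\mathbb R^d}\nu^v\,k^{Tx}(dv)
$$
defines a plan in $\Pi(\mu,\nu)$ with $g(\sigma^x)=Tx$ for $\mu$-a.e.~$x$.

We show that $\mathcal E$ is the set of second marginals of the plans in $\mathcal K(m,\beta)$. If $T$ is
admissible, then the distribution of $(-f,T-f)$ belongs to $\mathcal K(m,\beta)$, which gives one inclusion.

Now let $\pi\in\mathcal K(m,\beta)$. By Proposition~\ref{prop_comp}(ii) we may assume, without changing the
marginals, that $\pi$ is minimal. Let $N$ be the set of atoms of~$m$. By Proposition~\ref{prop_comp}(iii) and
Theorem~\ref{th_min}, the restriction of $\pi$ to $(\mathbb R^d\setminus N)\times\mathbb R^d$ is concentrated on the
graph of a Borel mapping~$S$. Put $H(x)=S(-f(x))$ if $-f(x)\notin N$. For $a\in N$ the restriction of $\mu$ to the
set $\{-f=a\}$ has no atoms. So we can define $H$ on this set as a Borel mapping taking the normalized restriction
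of $\mu$ to the conditional measure~$\pi^a$. Then $(-f,H)$ has distribution~$\pi$. The mapping $T=H+f$ has
distribution $V(\pi)\preceq_c\beta$, so it is admissible, and the distribution of $T-f$ is the second marginal
of~$\pi$. This gives the other inclusion.

By Proposition~\ref{prop_comp}(i) the set $\mathcal E$ is convex and compact. Both problems amount to minimizing
the lower semicontinuous functional $\eta\mapsto\int\Psi\,d\eta$ over $\mathcal E$.
\end{proof}

Theorem~\ref{th_min} also applies to the classical problem.

\begin{theorem}\label{th_monge}
Let $m,\eta\in\mathcal P(\mathbb R^d)$ have finite first moments and let $m$ satisfy the tube condition. For every
lower semicontinuous convex function $c\colon\mathbb R^d\to[0,+\infty]$ the minimum of $\int c(z-x)\,d\pi$ over
$\Pi(m,\eta)$ is attained at a plan generated by a mapping.
\end{theorem}

\begin{proof}
An optimal plan exists by lower semicontinuity. By Proposition~\ref{prop_comp}(ii) it can be chosen minimal, and
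Theorem~\ref{th_min} applies.
\end{proof}

\section{Transport plans minimal in the convex order}

In this section $R$ and $r$ are positive numbers, $B$ is the closed ball of radius $R$ centered at the origin,
$\Omega=B(0,R+1)$, and $m_0$ is a finite Borel measure on~$\mathbb R^d$. The letter $C$ denotes constants that
depend only on $d$, $R$ and~$r$. We fix a smooth probability density $\kappa$ with support in $B(0,1)$ and write
$|z|_\infty=\max_k|z_k|$.

A minimal plan is almost optimal for suitable strongly convex costs, but we have no control over the size of these
costs. So we need an estimate that does not depend on the cost.

\begin{proposition}\label{prop_est}
Let $c\in C^\infty(\mathbb R^d)$ be such that $c(v)-|v|^2/2$ is convex, let $\chi\in C(B)$, and put
\begin{equation}\label{G}
G(x,z)=c(z-x)-\chi(z)-\min_{y\in B}\bigl(c(y-x)-\chi(y)\bigr).
\end{equation}
For $\varepsilon\in(0,1]$ let $A$ be the compact set of all $x\in B$ for which there are $z,z'\in B$ with
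$$
G(x,z)\le\varepsilon,\quad G(x,z')\le\varepsilon,\quad |z-z'|_\infty\ge r .
$$
Then $m_0(A)\le C\,\omega_{m_0}(\varepsilon)$, where $C$ does not depend on $c$, $\chi$, $\varepsilon$ and~$m_0$.
\end{proposition}

For the quadratic cost such sets were estimated in \cite{CDM} by covering them with balls. This cannot be done
uniformly in~$c$, as Example~\ref{ex_graph} below shows. Instead we cover $A$ by short trajectories of vector
fields and bound the curvature of these trajectories. The following trace inequality is the only place where tubes
are used.

\begin{proposition}\label{prop_trace}
Let $w$ be a smooth vector field on $\mathbb R^d$ with $|w|\le2R$, and let $l\in(0,1]$. Then
$$
m_0\bigl(x\in B\colon |w(x)|\ge r/2\bigr)\le C\,\omega_{m_0}(l)
\int_\Omega\Bigl(1+\frac{|w|^2}{l}+|\dv w|+|(w\cdot\nabla)w|\Bigr)dx .
$$
\end{proposition}

\begin{proof}
We may assume that $\omega:=\omega_{m_0}(l)$ is finite. For $\delta\le l$ let $\rho$ be the convolution of $m_0$ with
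$\delta^{-d}\kappa(\cdot/\delta)$. By (\ref{ball}), for every arc $\gamma$ of length at most $l$ we have
\begin{equation}\label{line}
\int_\gamma\rho\,ds\le C\delta^{-d}\int_{\gamma^\delta}{\rm length}\,(\gamma\cap B(y,\delta))\,m_0(dy)\le C\omega .
\end{equation}

Take smooth functions $\vartheta_1$ on $\mathbb R^d$ and $\vartheta_2$ on $\mathbb R$ with values in $[0,1]$. We require
that $\vartheta_1=1$ on $B$, that $\vartheta_1$ have compact support in $\Omega$, that $\vartheta_2=0$ on
$(-\infty,r^2/16]$ and that $\vartheta_2=1$ on $[r^2/4,\infty)$. Put
$$
u=\vartheta_1\,\vartheta_2(|w|^2)\,w,\qquad q=1+\frac{|u|}{l}+\frac4r\,|(w\cdot\nabla)w| .
$$
Then $|u|\ge r/2$ on the set to be estimated. Since $w\cdot\nabla|w|^2=2w\cdot(w\cdot\nabla)w$, we also have
\begin{equation}\label{u}
|u|\le\frac4r\,|w|^2,\qquad |\dv u|\le C\bigl(1+|\dv w|+|(w\cdot\nabla)w|\bigr).
\end{equation}

Let $U_t$ be the flow of the compactly supported field~$u$. Define
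$$
p(x)=\int_0^\infty(|u|\rho)(U_tx)\exp\Bigl(-\int_0^tq(U_sx)\,ds\Bigr)dt .
$$
Since $q\ge1$, the function $p$ is continuous. It is nonnegative and vanishes at the zeros of~$u$.

Let $u(x)\ne0$. Then $t\mapsto U_tx$ is a regular curve lying in the set $\{|w|>r/4\}$. Its speed is $|u|$, and its
unit tangent vector $w/|w|$ moves with speed at most
$$
\frac{|(u\cdot\nabla)w|}{|w|}\le\frac4r\,|(w\cdot\nabla)w| .
$$
Cut this curve at the times $t_j$ defined by $\int_0^{t_j}q(U_sx)\,ds=j$, $j=0,1,\dots$. Every piece is an arc of
length at most~$l$. By (\ref{line}) we obtain
$$
p(x)\le C\omega\sum_{j\ge0}e^{-j}\le C\omega .
$$

By the definition of $p$ we have $\frac{d}{dt}p(U_tx)=(qp-|u|\rho)(U_tx)$. On the other hand, the change of variables
$y=U_tx$ shows that the derivative of $\int p(U_tx)\,dx$ at $t=0$ equals $-\int p\dv u\,dx$. Therefore,
$$
\int|u|\rho\,dx=\int_\Omega p\,(q+\dv u)\,dx\le C\omega\int_\Omega(q+|\dv u|)\,dx .
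$$
As $\delta\to0$, the left-hand side tends to $\int|u|\,dm_0$. It remains to use~(\ref{u}).
\end{proof}

The next proof uses two familiar facts in a regularized form. Optimal mappings for convex costs have nonnegative
divergence (compare \cite[Theorem~6.2.7]{AGS}), and integration by parts converts the closeness of potentials into
the closeness of mappings (compare \cite{DM} for the quadratic cost). The additional point is that the
identity~(\ref{four}) below bounds the derivative of the transport direction along itself.

\begin{proof}[Proof of Proposition \ref{prop_est}]
{\it Step 1. Regularized mappings.}
Put $\Lambda=8(R+1)/r$ and let $\lambda_B$ be normalized Lebesgue measure on~$B$. For $x,a\in\mathbb R^d$ and $\tau>0$ set
\begin{gather*}
E_a(x,z)=\chi(z)-c(z-x)+\varepsilon\,a\cdot z,\qquad M_a(x)=\max_{z\in B}E_a(x,z),\\
\Phi_a(x)=\tau\log\int_B e^{E_a(x,z)/\tau}\,\lambda_B(dz).
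\end{gather*}
The function $\Phi_a(x)$ is smooth in $(x,a)$ and convex in~$a$. It does not exceed $M_a(x)$ and converges to it
locally uniformly as $\tau\to0$. Fix $\tau\in(0,\varepsilon]$ such that
\begin{equation}\label{soft}
M_a(x)-\varepsilon\le\Phi_a(x)\le M_a(x)\quad\hbox{for } x\in B,\ |a|\le\Lambda+1 .
\end{equation}
Let $P_a^x$ be the probability measure with density $\exp((E_a(x,z)-\Phi_a(x))/\tau)$ with respect to $\lambda_B$, and put
$$
T_a(x)=\int_B z\,P_a^x(dz),\qquad \xi_a(x)=\int_B\nabla c(z-x)\,P_a^x(dz).
$$
Then $|T_a|\le R$, $\nabla_a\Phi_a=\varepsilon T_a$ and $\nabla_x\Phi_a=\xi_a$. In particular,
\begin{equation}\label{close}
|\Phi_a-\Phi_b|\le\varepsilon R|a-b| .
\end{equation}

{\it Step 2. An integral estimate.}
Put
$$
D(v,v')=c(v)-c(v')-\nabla c(v')\cdot(v-v')\ge|v-v'|^2/2,
$$
$$
\Delta_{ab}(x)=\int_B\int_B D(z-x,z'-x)\,P_a^x(dz)\,P_b^x(dz').
$$
By Jensen's inequality
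\begin{equation}\label{jensen}
\Delta_{ab}\ge|T_a-T_b|^2/2\ge0 .
\end{equation}
For fixed $x$, the quantity $\Delta_{ab}+T_a\cdot\xi_b$ is the sum of a function of $a$ and a function of~$b$. Hence for
all $a,b,a',b'$
\begin{equation}\label{four}
(T_a-T_b)\cdot(\xi_{a'}-\xi_{b'})=\Delta_{ab'}+\Delta_{ba'}-\Delta_{aa'}-\Delta_{bb'} .
\end{equation}
Next, $D(v,v')+D(v',v)=(v-v')\cdot(\nabla c(v)-\nabla c(v'))$. Differentiating $T_a$, we find
$$
\tau\dv T_a=\int_B z\cdot\nabla c(z-x)\,P_a^x(dz)-T_a\cdot\xi_a=\Delta_{aa}\ge0 .
$$
Since $|T_a|\le R$, the divergence theorem gives
\begin{equation}\label{div}
\int_\Omega|\dv T_a|\,dx=\int_\Omega\dv T_a\,dx\le C .
\end{equation}
Taking $a'=a$ and $b'=b$ in (\ref{four}), we obtain
$$
\Delta_{ab}+\Delta_{ba}=\tau\dv T_a+\tau\dv T_b+(T_a-T_b)\cdot\nabla_x(\Phi_a-\Phi_b).
$$
We integrate this equality over $\Omega$ and integrate by parts in the last term. By (\ref{close}), (\ref{div}) and
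the bound $|T_a-T_b|\le2R$ we get
\begin{equation}\label{delta}
\int_\Omega\Delta_{ab}\,dx\le C\varepsilon\quad\hbox{whenever } |a|,|b|\le\Lambda+1 .
\end{equation}

{\it Step 3. The vector fields.}
Let $e$ be one of the $d$ standard basis vectors. Put $\kappa_\pm(a)=\kappa(a\mp\Lambda e)$,
$\theta=\kappa_+-\kappa_-$ and
$$
w(x)=\int T_a(x)\theta(a)\,da=\int\!\!\int\bigl(T_a(x)-T_b(x)\bigr)\kappa_+(a)\kappa_-(b)\,da\,db .
$$
Then $|w|\le2R$. By (\ref{jensen}), (\ref{div}) and (\ref{delta}) we have
$$
\int_\Omega|w|^2\,dx\le C\varepsilon,\qquad \int_\Omega|\dv w|\,dx\le C .
$$
Integration by parts in $a$ gives
$$
w(x)=-\frac1\varepsilon\int\Phi_{a'}(x)\nabla\theta(a')\,da' .
$$
Since the integral of $\nabla\theta$ is zero, it follows that
$$
(w\cdot\nabla)w=-\frac1\varepsilon\int\bigl(w\cdot(\xi_{a'}-\xi_0)\bigr)\nabla\theta(a')\,da' .
$$
Here $w\cdot(\xi_{a'}-\xi_0)$ is an average of the products $(T_a-T_b)\cdot(\xi_{a'}-\xi_0)$. By (\ref{four}) and
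(\ref{delta}) its norm in $L^1(\Omega)$ is at most $C\varepsilon$ for every $a'$ in the support of~$\theta$. Hence
$$
\int_\Omega|(w\cdot\nabla)w|\,dx\le C .
$$
Proposition~\ref{prop_trace} with $l=\varepsilon$ now yields
\begin{equation}\label{wset}
m_0\bigl(x\in B\colon|w(x)|\ge r/2\bigr)\le C\,\omega_{m_0}(\varepsilon).
\end{equation}

{\it Step 4. The set $A$ is covered.}
Let $x,z\in B$ and $G(x,z)\le\varepsilon$, that is, $E_0(x,z)\ge M_0(x)-\varepsilon$. For $|a|\le\Lambda+1$, convexity in
$a$ and (\ref{soft}) give
$$
\varepsilon\,a\cdot T_a(x)\ge\Phi_a(x)-\Phi_0(x)\ge E_a(x,z)-\varepsilon-M_0(x)\ge\varepsilon\,a\cdot z-2\varepsilon .
$$
Thus $a\cdot(T_a(x)-z)\ge-2$.

Now let $x\in A$. We can choose $z$, $z'$ as in the definition of $A$ and a basis vector $e$ so that
$e\cdot(z-z')\ge r$. If $|a-\Lambda e|\le1$ and $|b+\Lambda e|\le1$, then
$$
\Lambda\,e\cdot(T_a(x)-z)\ge-2-2R,\qquad \Lambda\,e\cdot(z'-T_b(x))\ge-2-2R .
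$$
Hence $e\cdot(T_a(x)-T_b(x))\ge r-4(R+1)/\Lambda=r/2$, and so $|w(x)|\ge r/2$ for the field $w$ corresponding to~$e$.
Therefore $A$ is covered by the $d$ sets estimated in~(\ref{wset}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_min}]
Let $\pi$ be a minimal plan. It suffices to show that almost all conditional measures $\pi^x$ are Dirac measures,
and for this it suffices to treat the restrictions of $\pi$ to the sets $B\times B$ with $R\in\mathbb N$. After
normalization these restrictions are minimal by Proposition~\ref{prop_comp}(iii), and their first marginals satisfy
the tube condition. So we assume that $\pi\in\Pi(m,\eta)$ is concentrated on $B\times B$, that $m\ll m_0$ and that
$\omega_{m_0}(l)\to0$ as $l\to0$.

For $\pi'\in\Pi(m,\eta)$ and a smooth convex function $\psi$ on $\mathbb R^d$ put
$$
L(\pi',\psi)=\int\bigl(|v|^2/2+\psi(v)\bigr)\,d\bigl(V(\pi')-V(\pi)\bigr).
$$
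If $V(\pi')\preceq_c V(\pi)$, then $L(\pi',\psi)=0$ for all $\psi$ by minimality. Otherwise some convex function has a
larger integral against $V(\pi')$ than against $V(\pi)$. Mollifying it and multiplying by large constants, we see
that $\sup_\psi L(\pi',\psi)=+\infty$. Thus $\min_{\pi'}\sup_\psi L=0$.

The function $L$ is affine in each argument and continuous in $\pi'$, the functions $\psi$ form a convex set, and
$\Pi(m,\eta)$ is convex and compact. Under these conditions the minimax theorem \cite{Fan} gives
$\sup_\psi\min_{\pi'}L=0$. Hence for every $\varepsilon\in(0,1]$ there is $\psi$ such that, for $c(v)=|v|^2/2+\psi(v)$,
the cost of $\pi$ exceeds the Kantorovich minimum by at most~$\varepsilon^2$.

By the Kantorovich duality for continuous costs on compact spaces (see \cite[Chapter~5]{V09}), this minimum equals
$$
\int_B\min_{y\in B}\bigl(c(y-x)-\chi(y)\bigr)\,m(dx)+\int_B\chi\,d\eta
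$$
for some $\chi\in C(B)$. So the nonnegative function $G$ defined in (\ref{G}) satisfies $\int G\,d\pi\le\varepsilon^2$,
whence $\pi(G>\varepsilon)\le\varepsilon$.

Fix $r>0$ and let $A_\varepsilon$ be the set from Proposition~\ref{prop_est} for these $c$, $\chi$ and~$\varepsilon$. Then
$$
\int_B(\pi^x\otimes\pi^x)\bigl(|z-z'|_\infty\ge r\bigr)\,m(dx)\le m(A_\varepsilon)+2\varepsilon .
$$
As $\varepsilon\to0$, we have $m_0(A_\varepsilon)\le C\omega_{m_0}(\varepsilon)\to0$, and therefore $m(A_\varepsilon)\to0$.
So the left-hand side is zero for every $r>0$. This means that $\pi^x$ is a Dirac measure for $m$-a.e.~$x$.
\end{proof}

\section{Singular measures satisfying the tube condition}

Bounds for the mass of straight tubes appear in the work of Carbery, Soria and Vargas \cite{CSV} on Fourier
localization. Shmerkin and Suomala \cite{SS} constructed random singular measures with such bounds, also for tubes
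around convex curves in the plane. We follow their idea of combining a concentration inequality with a count of
curves, and give a direct construction for the form needed here.

\begin{theorem}\label{th_sing}
For every $s\in(d-1/2,d)$ there is a probability measure $m$ on $\mathbb R^d$ such that $\omega_m(l)\to0$ as $l\to0$
and the support of $m$ is a compact set of Hausdorff dimension at most~$s$.
\end{theorem}

For a bounded Borel function $\rho\ge0$ and $l\in(0,1]$, denote by $I(\rho,l)$ the supremum of the integrals
$\int_\gamma\rho\,ds$ over all arcs of length at most~$l$. Let $\phi_\delta$ be the uniform probability density on
$B(0,\delta)$. The measure will be obtained by iterating the following step.

\begin{proposition}\label{prop_step}
Let $s>d-1/2$ and $\alpha>0$, and let $\rho$ be a bounded probability density with compact support. For every
sufficiently small $\delta>0$ there are points $y_1,\dots,y_N$ in the support of $\rho$, where
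$N=\lceil\delta^{-s}\rceil$, such that the density $\rho'=N^{-1}\sum_j\phi_\delta(\cdot-y_j)$ satisfies
$$
I(\rho',l)\le I(\rho,l)+\alpha\quad\hbox{for all } l\in(0,1].
$$
\end{proposition}

\begin{proof}
Put $M=\sup\rho$ and fix $t\in(0,1)$ such that
$$
(1+t)^{d+1}(J+Mt+t)\le J+\alpha\quad\hbox{for all } J\in[0,M].
$$
In this proof constants may depend on $d$, $\rho$ and $t$, but not on $\delta<1$.

Only arcs of length at most $1$ lying in a fixed ball matter. Parametrize such an arc $\gamma$ of length $L$ by $[0,1]$
with constant speed. Then $|\gamma'|=L\le1$ and $\int_0^1|\gamma''|\,du\le1$. Given an integer $k\ge2$, divide $[0,1]$
into $2k$ intervals on each of which the function $u+\int_0^u|\gamma''|$ increases by at most $1/k$. On each interval
$\gamma$ is within $k^{-2}$ of its affine interpolation. Record $L$, the division points and the values of $\gamma$ at
them with precision~$k^{-2}$. This record determines $\gamma$ up to an error $Ck^{-2}$ in the uniform norm, and there
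are at most $\exp(Ck\log k)$ records. Choosing $k$ of order $(t\delta)^{-1/2}$, we split the arcs into at most
\begin{equation}\label{count}
\exp\bigl(C\delta^{-1/2}\log(2/\delta)\bigr)
\end{equation}
classes, so that two arcs of one class differ by at most $t\delta$ both in the uniform norm and in length. In each
class choose an arc $\gamma_*$ whose length $L_*$ satisfies $L\le(1+t)L_*$ for all arcs of the class.

Let $y_1,\dots,y_N$ be independent random points with density~$\rho$. For a given class put
$$
Z_j=\int_{\gamma_*}\phi_{(1+t)\delta}(x-y_j)\,ds(x).
$$
For every arc $\gamma$ of this class we have
$\phi_\delta(\gamma(u)-y)\le(1+t)^d\phi_{(1+t)\delta}(\gamma_*(u)-y)$ for all $u$ and~$y$, whence
$$
\int_\gamma\rho'\,ds\le(1+t)^{d+1}\frac1N\sum_{j=1}^NZ_j .
$$
By (\ref{ball}) we have $0\le Z_j\le C\delta^{1-d}$. The expectation $\mathbb EZ_j$ is an average of the integrals of
$\rho$ over translates of~$\gamma_*$. So it does not exceed $I(\rho,L_*)$, which is at most $M$ and at most
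$I(\rho,L)+Mt$. In particular, the variance of $Z_j$ is at most $C\delta^{1-d}$. By Bernstein's inequality,
$$
\mathbb P\Bigl(\frac1N\sum_{j=1}^NZ_j>\mathbb EZ_1+t\Bigr)\le\exp(-N\delta^{d-1}/C)\le\exp(-\delta^{-(s-d+1)}/C).
$$
Since $s-d+1>1/2$, the product of this bound and (\ref{count}) is less than $1$ for small~$\delta$. So the points can
be chosen in such a way that none of these events occurs. Then for every arc $\gamma$ of length $L\le1$
$$
\int_\gamma\rho'\,ds\le(1+t)^{d+1}\bigl(I(\rho,L)+Mt+t\bigr)\le I(\rho,L)+\alpha . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sing}]
Start with $\rho_0=\phi_1$ and $\delta_0=1$. Obtain $\rho_n$ from $\rho_{n-1}$ by Proposition~\ref{prop_step} with
$\alpha=2^{-n}$ and some $\delta_n\le\delta_{n-1}/2$. For every $n\ge1$, the densities $\rho_j$ with $j\ge n$ are all
supported in one union of $\lceil\delta_n^{-s}\rceil$ closed balls of radius $2\delta_n$. Let $m$ be a weak limit point
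of the measures $\rho_n\,dx$. Its support lies in each of these unions, so it has dimension at most~$s$.

Put $I(l)=\sup_nI(\rho_n,l)$. For every $j$ we have
$$
I(l)\le l\max_{n\le j}\sup\rho_n+2^{-j},
$$
hence $I(l)\to0$ as $l\to0$. Let $\delta\le l$ and let $\gamma$ be an arc whose length belongs to $[\delta,l]$. For every
$y\in\gamma^\delta$ the ball $B(y,2\delta)$ contains a piece of $\gamma$ of length~$\delta$. Therefore,
$$
\delta\int_{\gamma^\delta}\rho_n\,dy\le\int_{B(0,2\delta)}\int_{\gamma+h}\rho_n\,ds\,dh\le C_d\,\delta^dI(l).
$$
The set $\gamma^\delta$ is open, so $m(\gamma^\delta)\le C_d\,\delta^{d-1}I(l)$. If $\gamma$ is shorter than $\delta$, then
$\gamma^\delta$ is covered by a bounded number of $\delta$-neighborhoods of segments of length~$\delta$. Thus
$\omega_m(l)\le C_d'\,I(l)$.
\end{proof}

\section{Non-existence for nonconvex functions $\Psi$}

Let $X=Y=U$ be a separable Banach space, and let $b(p)$ denote the barycenter of a measure~$p$. We look at the problem
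\begin{equation}\label{bar}
\int_U\Psi(b(\sigma^x)-x)\,\mu(dx)\to\inf,\quad\sigma\in\Pi(\mu,\nu),
\end{equation}
which for $U=\mathbb R^d$ is a special case of~(\ref{K}). The next theorem extends \cite[Example~4.5]{Pop}, where $\mu$
is concentrated on a segment. Graphs of large dimension were used for a similar purpose in~\cite{AP}.

We use Pratelli's theorem \cite{Prat}: on Polish spaces, for a continuous nonnegative cost function and an atomless
first marginal, the infimum in the classical Monge problem equals the Kantorovich minimum.

\begin{theorem}\label{th_non}
Let $e\in U$, $e\ne0$. Let $\mu\in\mathcal P(U)$ have no atoms, have a finite first moment and be concentrated on a Borel
set $\Gamma$ meeting every line parallel to $e$ in at most one point. Let $\nu$ be the half-sum of the translates of
$\mu$ by $e$ and~$-e$. If $\Psi\ge0$ is continuous and vanishes exactly at $\pm e$, then the infimum in
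{\rm(\ref{bar})} is zero and is not attained.
\end{theorem}

\begin{proof}
The Kantorovich minimum for the cost $\Psi(y-x)$ is zero. By Pratelli's theorem it is approached by plans with Dirac
conditional measures, so the infimum in (\ref{bar}) is zero.

Suppose that $b(\sigma^x)-x\in\{e,-e\}$ for $\mu$-a.e.~$x$. Let $\ell\in U^*$ and $\ell(e)=0$. The functional $\ell$ has the
same distribution under $\mu$ and $\nu$, and $\int\ell\,d\sigma^x=\ell(x)$ a.e. Jensen's inequality for the strictly
convex function $\sqrt{1+t^2}$ shows that $\ell(y)=\ell(x)$ $\sigma$-a.e. Countably many such functionals have common
kernel $\mathbb Re$, so $y-x\in\mathbb Re$ $\sigma$-a.e. Also $x\in\Gamma$ and $y\in(\Gamma+e)\cup(\Gamma-e)$ $\sigma$-a.e.
Hence $\sigma^x$ is concentrated on $\{x+e,x-e\}$, and by our assumption it is a Dirac measure.

Let $\Gamma_\pm=\{x\in\Gamma\colon\sigma^x=\delta_{x\pm e}\}$. Since $\sigma$ has second marginal $\nu$, we have
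$\nu(\Gamma_\pm\pm e)=\mu(\Gamma_\pm)$. By the definition of $\nu$ the same number equals $\mu(\Gamma_\pm)/2$. Thus both
sets $\Gamma_\pm$ have measure zero, which is impossible.
\end{proof}

\begin{example}\label{ex_graph}
\rm
Let $d>1$ and let $L\colon(0,1]\to[1,\infty)$ be any nonincreasing function with $L(\delta)\to\infty$ as $\delta\to0$.
Choose integers $1\le n_1<n_2<\dots$ with $L(2^{-n_k})\ge2^k$, and denote by $a_n(t)$ the $n$th binary digit of~$t$.
Let $\mu$ be the image of Lebesgue measure on $[0,1]^{d-1}$ under the mapping
$$
(x_1,\dots,x_{d-1})\mapsto\Bigl(x_1,\dots,x_{d-1},\sum_{k\ge1}2^{-k}a_{n_k}(x_1)\Bigr).
$$
This measure is concentrated on a graph. By Theorem~\ref{th_non}, the problem (\ref{bar}) has no solution for a
suitable $\nu$ and the polynomial $\Psi(v)=|v-e|^2|v+e|^2$, where $e=(0,\dots,0,1)$.

Let $j$ be the number of indices $k$ with $n_k\le n$. A dyadic cube of side $2^{-n}$ prescribes $n$ digits of each
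coordinate $x_1,\dots,x_{d-1}$ and $n-j$ further digits of~$x_1$. So its measure is at most
$2^{-nd}2^j\le2^{-nd}L(2^{-n})$. It follows that $\mu(B(x,\delta))\le C_d\,\delta^dL(\delta)$ and
$$
\mu(\gamma^\delta)\le C_d'\,l\,\delta^{d-1}L(\delta)
$$
for all arcs of length at most $l$ and all $\delta\le l\le1$. Without the factor $L(\delta)$ this bound would imply the
tube condition. Thus no unbounded factor of this kind can be allowed in Theorem~\ref{th_main}.

For $L(\delta)=1+\log(1/\delta)$ the measure $\mu$ vanishes on all sets of dimension less than~$d$. So the assumption on
$\mu$ in \cite[Theorem~3.1]{Pop} is not sufficient for nonconvex $\Psi$ when $d>1$, although the measures of smaller
dimension from Theorem~\ref{th_sing} are admissible.
\end{example}

\begin{example}\label{ex_inf}
\rm
The reduction to the Monge problem with convex dominance is also valid in separable Banach spaces
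\cite[Theorem~4.7]{Pop}, but Theorem~\ref{th_main} has no analogue there. Let $U$ be infinite-dimensional and let $\mu$
be any atomless probability measure on $U$ with a finite first moment, for instance a nondegenerate Gaussian measure.
Then $\mu$ is concentrated on a countable union of compact sets. The linear span $\Gamma$ of this union is again a
countable union of compact sets, so $\Gamma\ne U$ by Baire's theorem. Theorem~\ref{th_non} applies with any
$e\notin\Gamma$.
\end{example}

\begin{example}\label{ex_nonlin}
\rm
The linearity of $g$ cannot be replaced by the convexity of its level sets, even for $d=1$. Let $\mu$ be Lebesgue
measure on $X=[2,3]$ and $f(x)=x$. Let $Y=[1,2]$ and let $\nu$ be the image of the uniform distribution on
$[1,2]\cup[3,4]$ under the square root. Put
$$
g(p)=b(p)^2,\qquad \Psi(v)=(v^2-1)^2-v+2\ge0 .
$$
Since $b(p)>0$, all sets $\{g=c\}$ and $\{g\le c\}$ are convex. We have $\int x\,d\mu=\int y^2\,d\nu=5/2$, so the cost
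of a plan $\sigma$ equals
$$
2+\int_X\bigl((b(\sigma^x)^2-x)^2-1\bigr)^2\,\mu(dx)+\int_X\int_Y(y-b(\sigma^x))^2\,\sigma^x(dy)\,\mu(dx).
$$
Pratelli's theorem for the cost $((y^2-x)^2-1)^2$ shows that the infimum is~$2$. If it were attained, then $\sigma^x$
would be the Dirac measure at $\sqrt{x+1}$ or at $\sqrt{x-1}$ for a.e.~$x$. The distribution of $y^2$ would then have a
density with values in $\{0,1\}$, whereas its density equals $1/2$ on $[1,2]\cup[3,4]$.
\end{example}

\end{document}
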